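\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{A note on the exact form of Talagrand's\\ kernel inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talagrand's concentration inequality for empirical processes rests on a
one-dimensional kernel lemma. For every measure on a finite set we construct a
cost that turns this lemma into an identity. The resulting inequality in product
spaces cannot be improved by increasing the cost, and it is strictly stronger
than both Samson's form of the kernel inequality and Talagrand's refined convex
hull inequality. As a consequence we find, for every such measure, the largest
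separable cost and the best constant in Panchenko's theorem.
\end{abstract}

\vskip 5mm

\section{Introduction and the proof of the kernel identity}

The starting point of this paper is Panchenko's note \cite{Pa} on Theorem 4.2 of
Talagrand \cite{Ta}. Panchenko proves that inequality with the constant $L=1.12$
and observes that the underlying kernel lemma fails for $L\leq 1.07$. We ask how
large the distance in the inequality can be when the measure is given. Our
notation is close to that of \cite{Pa}, except that the cost defining the distance
is allowed to vary. The proofs do not require familiarity with either paper.

Let $\Omega=\{1,\ldots,N\}$, $N\geq 2$, carry a probability $\mu$ with atoms
$p_1,\ldots,p_N>0$, and let $P=\mu^n$. We write $\mu h=\int h\,d\mu$. To a point
$x\in\Omega^n$ and a probability $\nu$ on $\Omega^n$ we associate the densities
$$
d_i(j):=1\{j\neq x_i\}\,\frac{\nu(y_i=j)}{p_j},\qquad i\leq n,\ j\in\Omega .
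$$
Thus $\mu d_i=\nu(y_i\neq x_i)$ and $d_i\in D_{x_i}$, where
$$
D:=\{d\colon\Omega\to[0,\infty) : \mu d\leq 1\},\qquad
D_\ell:=\{d\in D: d(\ell)=0\}.
$$
A {\it cost} is a convex lower semicontinuous function $C\colon D\to[0,\infty]$
with $C(0)=0$. It defines the distance
$$
m_C(A,x):=\inf\Bigl\{\sum_{i\leq n}C(d_i):\nu(A)=1\Bigr\}.
$$
Fix $\alpha>0$. We call $C$ {\it admissible} if, for all $n$ and all nonempty
$A\subseteq\Omega^n$,
\begin{equation}
\int\exp m_C(A,x)\,dP(x)\leq\frac{1}{P(A)^\alpha}.
\label{adm}
\end{equation}
Let $\psi(\lambda)=\lambda^2/4$ on $[0,2]$ and $\psi(\lambda)=\lambda-1$ on
$[2,\infty)$. Theorem 1 in \cite{Pa} says that $\mu\psi(d)/L$ is admissible for
$\alpha=1$ and $L\geq 1.12$.

To our knowledge, the best costs known for a general $\mu$ are the following two.
Samson \cite{Sa07} (see also Section 6 in \cite{GRST}) proved that $\mu\beta(d)$
is admissible, where
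$$
\beta(\lambda):=\sup_{s\geq0}
\bigl\{\lambda s-(\alpha e^{s/\alpha}+e^{-s}-\alpha-1)\bigr\}.
$$
For $\alpha=1$ we have $\beta\geq\psi/L_*$, where $L_*=1.0743\ldots$ is the
reciprocal of the positive root of $2\cosh s-2=s$, because
$2\cosh s-2\leq L_*s^2$ on $[0,1/L_*]$. So Samson's result already replaces
$1.12$ by $L_*$. The second cost is $\xi(\mu d)$, where
$$
\xi(\lambda):=\alpha(1-\lambda)\log(1-\lambda)
-(1+\alpha-\alpha\lambda)\log\frac{1+\alpha-\alpha\lambda}{1+\alpha}.
$$
Its admissibility is the refined convex hull inequality in Section 4.2 of
\cite{Ta95}; see \cite{Mar} and \cite{De} for the transportation approach.
In general neither of the two costs dominates the other.

For $s\colon\Omega\to[0,\infty)$ and $d\in D$, define
\begin{align}
\Phi(s)&:=-\log\int_0^\infty e^{-r}
\bigl(\mu e^{(s-r)_+/\alpha}\bigr)^{-\alpha-1}dr,
\label{Phi}\\
\Psi(d)&:=\sup_{s\geq0}\bigl\{\mu(sd)-\Phi(s)\bigr\}.
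\label{Psi}
\end{align}
The function $\Phi$ is nondecreasing and $\Phi(0)=0$, so $\Psi$ is a cost.

\begin{theorem}
For every $\mu$, every $\alpha>0$ and every nonempty $A\subseteq\Omega^n$,
\begin{equation}
\int\exp m_\Psi(A,x)\,dP(x)\leq\frac{1}{P(A)^\alpha}.
\label{main}
\end{equation}
If $C\geq\Psi$ is an admissible cost, then $C=\Psi$ on each $D_\ell$ and hence
$m_C=m_\Psi$.
\end{theorem}

The next theorem makes this explicit. If $\mu(B)=p<1$ and $s\geq0$ is a number,
integration in (\ref{Phi}) gives $\Phi(s1_B)=\phi_p(s)$, where
\begin{equation}
\phi_p(s):=-\log\frac{(1-p+pe^{s/\alpha})^{-\alpha}-pe^{-s}}{1-p}.
\label{phip}
\end{equation}
For $B=\Omega$ it gives $\phi_1(s):=s-\log(1+\alpha-\alpha e^{-s/\alpha})$. Put
$$
b_p(\lambda):=\sup_{s\geq0}\{\lambda s-\phi_p(s)\}.
$$

\begin{theorem}
{\rm (a)} For all $d\in D$,
\begin{equation}
\Psi(d)\geq\mu\beta(d)+\xi(\mu d)-\beta(\mu d).
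\label{explicit}
\end{equation}
For nonzero $d\in D_\ell$ the right side is strictly larger than both
$\mu\beta(d)$ and $\xi(\mu d)$. If $\alpha=1$, it is at least
$\mu\beta(d)+(\mu d)^3/8$.

{\rm (b)} Let $h_j\colon[0,1]\to[0,\infty]$ be convex and lower semicontinuous
with $h_j(0)=0$. The separable cost $C(d)=\sum_j h_j(p_jd(j))$ is admissible if
and only if $h_j\leq b_{p_j}$ for all $j$. In this case $C\leq\Psi$.

{\rm (c)} Let $\alpha=1$ and $p=\min_jp_j$. The cost $\mu\psi(d)/L$ is admissible
if and only if $L\geq L(p):=\max(1,1/s_p)$, where $s_p$ is the unique positive
root of
$$
1-p+pe^s=e^{ps}(1+p-pe^{-s}).
$$
We have $L(p)=1$ for $p\geq1/13$, $1<L(p)<L_*$ for $p\leq1/14$, and
$L(p)\to L_*$ as $p\to0$.
\end{theorem}

{\it Remark.} By (a), the distance $m_\Psi(A,x)$ strictly exceeds both earlier
distances at every $x\notin A$. The gain can be large: for $\alpha=1$ we have
$\xi(1)=0.693\ldots$, while $\beta(1)=0.245\ldots$. In the notation of \cite{Pa},
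one consequence valid for all $\mu$ is
$$
\int\exp\inf_{\nu(A)=1}\sum_{i\leq n}
\Bigl(\frac1{L_*}\int\psi(d_i)\,d\mu+\frac18\,\nu(y_i\neq x_i)^3\Bigr)\,dP(x)
\leq\frac1{P(A)}.
$$
Optimal costs for a two-point space were found in \cite{Sa03}; see also Section 7
in \cite{GRST}. The content of (b) is that, on any finite space, the two-point
costs of all the atoms can be added without loss.

\medskip
Theorem 2 is proved in Section 2, and Section 3 gives an application to empirical
processes. Theorem 1 follows by Talagrand's induction from the next lemma, which
is the kernel lemma of \cite{Ta} and \cite{Pa} with equality in place of
inequality.

\begin{lemma}
For any $g_1,\ldots,g_N>0$,
\begin{equation}
\sum_{\ell\leq N}\frac{p_\ell}{g_\ell^\alpha}\exp\min_{k\in D_\ell}
\Bigl\{\alpha\sum_{j\leq N}p_jk_j\log\frac{g_\ell}{g_j}+\Psi(k)\Bigr\}
=\frac{1}{(p_1g_1+\ldots+p_Ng_N)^\alpha}.
\label{kernel}
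\end{equation}
\end{lemma}

{\it Remark.} Panchenko proves his lemma by comparing the derivatives of its two
sides in the smallest $g_j$. Formula (\ref{Phi}) comes from that idea: it is what
one gets by requiring the two derivatives to be equal. The main point is then to
show that $\Phi$ is convex, so that it corresponds to a cost.

\medskip
\noindent
{\it Proof.} For a positive function $g$ on $\Omega$ and $t\geq0$, let
\begin{equation}
G(t):=\mu\max(g,t),\qquad u(t):=\alpha\int_t^\infty G(z)^{-\alpha-1}dz.
\label{Gu}
\end{equation}
The function $G$ is piecewise linear, $G(t)\geq t$, and $G'(t)=\mu(g\leq t)$ away
from the values of $g$. We first compute the derivatives of $\Phi$. Given
$s\geq0$, use (\ref{Gu}) with $g=e^{s/\alpha}\geq1$. The substitution
$t=e^{r/\alpha}$ in (\ref{Phi}) gives $U:=u(1)=e^{-\Phi(s)}$. Define
\begin{equation}
k_j=k_j(s):=\frac{(\alpha+1)g_j}{U}\int_1^{g_j}G(t)^{-\alpha-2}dt,
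\qquad
e_j:=\frac{g_j^2\,G(g_j)^{-\alpha-2}}{U}.
\label{ke}
\end{equation}

\noindent
{\bf Statement.} {\it The function $\Phi$ is twice continuously differentiable on
$[0,\infty)^N$, with $\partial_j\Phi=p_jk_j$ and $\mu k<1$. Its Hessian $H$ is
positive definite, has nonpositive off-diagonal entries and, as a quadratic form,
satisfies
\begin{equation}
H\leq\diag\Bigl(p_j\,\frac{k_j+(\alpha+1)e_j}{\alpha}\Bigr).
\label{Hupper}
\end{equation}
}

\noindent
{\it Proof.} As a function of $s$, $G(t)$ is locally Lipschitz, and
$\partial_jG(t)=\alpha^{-1}p_jg_j1\{t<g_j\}$ for $t\neq g_j$. We may therefore
differentiate under the integral, which gives $\partial_j\Phi=p_jk_j$. Next,
$\mu(g1\{g>t\})=G-tG'$ and
$$
(\alpha+1)(G-tG')G^{-\alpha-2}=\alpha G^{-\alpha-1}+(tG^{-\alpha-1})'.
$$
Integrating over $[1,\infty)$ and using $G(1)=\mu g$, we get
\begin{equation}
\mu k=1-\frac{(\mu g)^{-\alpha-1}}{U}<1.
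\label{mass}
\end{equation}

Let $\langle\cdot\rangle$ denote the average with respect to the probability
density $\alpha G^{-\alpha-1}/U$ on $[1,\infty)$, and let
$a_j(t):=g_j1\{t<g_j\}/G(t)$. Then $k_j=\frac{\alpha+1}{\alpha}\langle a_j\rangle$.
Differentiate $p_jk_j$ using (\ref{ke}). The factor $g_j$ and the upper limit of
integration contribute the diagonal matrix in (\ref{Hupper}). The factor $1/U$
and the integrand contribute $-B$, where
$$
B_{j\ell}=\frac{\alpha+1}{\alpha^2}\,p_jp_\ell
\Bigl(\langle a_ja_\ell\rangle+(\alpha+1)
\bigl(\langle a_ja_\ell\rangle-\langle a_j\rangle\langle a_\ell\rangle\bigr)\Bigr).
$$
All these terms are continuous in $s$. Gram matrices and covariance matrices are
positive semidefinite, so $B$ is too, and (\ref{Hupper}) follows. The functions
$a_j$ are nonnegative and nonincreasing in $t$, so $B_{j\ell}\geq0$ by Chebyshev's
association inequality. Hence $H_{j\ell}\leq0$ for $j\neq\ell$. Finally, by
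(\ref{mass}),
$$
\sum_jH_{j\ell}=\partial_\ell(\mu k)
=(1-\mu k)\,\frac{\alpha+1}{\alpha}\,p_\ell
\Bigl(\frac{g_\ell}{\mu g}-\langle a_\ell\rangle\Bigr)>0,
$$
since $a_\ell\leq g_\ell/\mu g$ and $a_\ell(t)=0$ for $t\geq g_\ell$. The
symmetric matrix $H$ is thus strictly diagonally dominant with positive diagonal,
and so it is positive definite.
\qed

To finish the proof of Lemma 1, let $g$ be any positive function, with $G$ and $u$
as in (\ref{Gu}). Fix $\ell$ and put $s^\ell:=\alpha(\log(g/g_\ell))_+$. For
$k\in D_\ell$,
$$
\alpha\sum_jp_jk_j\log\frac{g_\ell}{g_j}+\Psi(k)
\geq\Psi(k)-\mu(s^\ell k)\geq-\Phi(s^\ell).
$$
Take $k=k(s^\ell)$. By (\ref{ke}) it vanishes wherever $g_j\leq g_\ell$. Together
with (\ref{mass}), this shows that $k\in D_\ell$ and that the first inequality is
an equality. The second is also an equality, because the concave function
$s\mapsto\mu(sk)-\Phi(s)$ has zero gradient at $s^\ell$. So the minimum in
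(\ref{kernel}) equals $-\Phi(s^\ell)$.

For $t\geq1$ we have $\mu\max(e^{s^\ell/\alpha},t)=G(g_\ell t)/g_\ell$, and
therefore $e^{-\Phi(s^\ell)}=g_\ell^\alpha u(g_\ell)$. The left side of
(\ref{kernel}) becomes
$$
\sum_\ell p_\ell u(g_\ell)
=\alpha\int_0^\infty\mu(g\leq t)\,G(t)^{-\alpha-1}dt
=\alpha\int_0^\infty G'G^{-\alpha-1}dt=(\mu g)^{-\alpha}.
$$
\qed

For maximality we need the converse principle, that a dimension-free inequality
forces a one-dimensional one. It is known in general form (see \cite{Go} and
Section 5 in \cite{GRST}) and has a short proof in our setting. For a cost $C$
and $f\colon\Omega\to\Reals$, let
$$
Q_Cf(\ell):=f(\ell)-\sup_{d\in D_\ell}
\bigl\{\mu\bigl((f(\ell)-f)d\bigr)-C(d)\bigr\}.
$$
With $g=e^{-f/\alpha}$, Lemma 1 reads
\begin{equation}
\mu e^{Q_\Psi f}=(\mu e^{-f/\alpha})^{-\alpha}.
\label{identity}
\end{equation}

\begin{lemma}
If $C$ is admissible, then $\mu e^{Q_Cf}\leq(\mu e^{-f/\alpha})^{-\alpha}$ for
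all $f$.
\end{lemma}
{\it Proof.} Let $A_b:=\{y:\sum_if(y_i)\leq b\}$ be nonempty. For any $x$ and $\nu$,
$$
C(d_i)+\int f(y_i)\,d\nu(y)=C(d_i)+f(x_i)+\mu\bigl((f-f(x_i))d_i\bigr)
\geq Q_Cf(x_i).
$$
Hence $m_C(A_b,x)\geq\sum_iQ_Cf(x_i)-b$ and
\begin{equation}
\int\exp m_C(A_b,x)\,dP(x)\geq e^{-b}(\mu e^{Q_Cf})^n.
\label{half}
\end{equation}
By (\ref{adm}), $e^{-b/\alpha}P(A_b)\leq(\mu e^{Q_Cf})^{-n/\alpha}$. Summing over
the at most $(n+1)^N$ values $b$ of $\sum_if(y_i)$, we obtain
$$
(\mu e^{-f/\alpha})^n\leq(n+1)^N(\mu e^{Q_Cf})^{-n/\alpha}.
$$
It remains to take $n$th roots and let $n\to\infty$.
\qed

\noindent
{\it Proof of Theorem 1.} We prove the inequality in the infimum-convolution form
of \cite{Mau} and \cite{Sa07}. For $F\colon\Omega^n\to\Reals$, let
$$
QF(x):=\min_\nu\Bigl\{\int F\,d\nu+\sum_{i\leq n}\Psi(d_i)\Bigr\},
$$
where $\nu$ ranges over all probabilities on $\Omega^n$. We claim that
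\begin{equation}
\int e^{QF}dP\leq\Bigl(\int e^{-F/\alpha}dP\Bigr)^{-\alpha}.
\label{tau}
\end{equation}
For $n=0$ there is nothing to prove. Assume (\ref{tau}) for $n-1$, and put
$F_j:=F(\cdot,j)$ and $g_j:=\int e^{-F_j/\alpha}d\mu^{n-1}$. Fix $\ell$, let $k$
attain the $\ell$th minimum in (\ref{kernel}), and set $\rho_j:=p_jk_j$ for
$j\neq\ell$ and $\rho_\ell:=1-\mu k$. Given $x'\in\Omega^{n-1}$, let $\nu_j$
attain $QF_j(x')$. At the point $x=(x',\ell)$, the measure
$\nu=\sum_j\rho_j\,\nu_j\otimes\delta_j$ has $d_n=k$, and its other densities are
the $\rho$-averages of those of the $\nu_j$. By convexity of $\Psi$,
$$
QF(x',\ell)\leq\Psi(k)+\sum_j\rho_jQF_j(x').
$$
H\"older's inequality and the induction hypothesis give
$$
\int e^{QF(x',\ell)}d\mu^{n-1}(x')\leq e^{\Psi(k)}\prod_jg_j^{-\alpha\rho_j}
=\frac1{g_\ell^\alpha}
\exp\Bigl\{\alpha\sum_jp_jk_j\log\frac{g_\ell}{g_j}+\Psi(k)\Bigr\}.
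$$
Averaging over $\ell$ and applying Lemma 1 proves (\ref{tau}).

Now take $F=K1_{A^c}$, so that the right side of (\ref{tau}) is at most
$P(A)^{-\alpha}$, and let $K\to\infty$. For each $x$, $QF(x)$ increases and, by
(\ref{tau}), stays bounded. Any limit point of the minimizing measures is
therefore concentrated on $A$, and lower semicontinuity gives
$\lim_KQF(x)\geq m_\Psi(A,x)$. This proves (\ref{main}).

Suppose that $C\geq\Psi$ is admissible. Then $Q_Cf\geq Q_\Psi f$ pointwise,
whereas $\mu e^{Q_Cf}\leq\mu e^{Q_\Psi f}$ by Lemma 2 and (\ref{identity}). So
$Q_Cf=Q_\Psi f$ for all $f$. Since $f(\ell)-f$ is an arbitrary function on
$\Omega\setminus\{\ell\}$, the restrictions of $C$ and $\Psi$ to $D_\ell$ have the
same Legendre transform. Being convex and lower semicontinuous, they coincide.
\qed

{\it Remark.} On the exponential scale, half-spaces in every direction are
extremal in (\ref{main}). Let $A=\{\sum_if(y_i)\leq nb\}$ with $\min f<b<\mu f$.
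Applying (\ref{half}) and (\ref{identity}) to $\alpha\theta f$, we get
$$
\int\exp m_\Psi(A,x)\,dP(x)\geq
\Bigl(\inf_{\theta>0}e^{\theta b}\mu e^{-\theta f}\Bigr)^{-\alpha n}.
$$
By Cram\'er's theorem the right side is $P(A)^{-\alpha}e^{o(n)}$. In particular,
(\ref{main}) contains the Chernoff bound for every $f$, with no loss.

\section{Explicit costs and the best constant}

All three parts of Theorem 2 come from the description of the Hessian in the
Statement. Part (a) uses the bound (\ref{Hupper}), while (b) and (c) use the sign
of the off-diagonal entries.

\medskip
\noindent
{\it Proof of Theorem 2(a).} We will show that $\Psi(d)-\mu\beta(d)$ is convex in
the interior of $D$ and that, for a given $\mu d$, it is smallest when $d$ is
constant. For $\lambda\geq0$, let $\eta(\lambda)\in(0,1]$ solve
$\eta^{-1/\alpha}-\eta=\lambda$. The supremum defining $\beta(\lambda)$ is
attained at $e^{-s}=\eta(\lambda)$, so
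\begin{equation}
\frac1{\beta''(\lambda)}=\frac{e^{s/\alpha}}{\alpha}+e^{-s}
=\frac{\lambda+(\alpha+1)\eta(\lambda)}{\alpha}.
\label{beta2}
\end{equation}

We claim that $e_j\leq\eta(k_j)$ in (\ref{ke}). Since $G'\leq1$, we have
$u(t)\geq G(t)^{-\alpha}$, and hence
$$
-(u^{1+1/\alpha})'=(\alpha+1)u^{1/\alpha}G^{-\alpha-1}\geq(\alpha+1)G^{-\alpha-2}.
$$
Integrating from $1$ to $g_j$ and using $G(g_j)\geq g_j$, we get
$$
U^{1+1/\alpha}\geq(\alpha+1)\int_1^{g_j}G^{-\alpha-2}dt+G(g_j)^{-\alpha-1}
\geq\frac{U}{g_j}(k_j+e_j).
$$
The bound $G(g_j)\geq g_j$ also gives $e_j\leq g_j^{-\alpha}/U$. Therefore
$$
k_j+e_j\leq g_jU^{1/\alpha}\leq e_j^{-1/\alpha}.
$$
As $z^{-1/\alpha}-z$ decreases in $z$, the claim follows. Now (\ref{Hupper}) and
(\ref{beta2}) yield
\begin{equation}
0<H\leq\diag\bigl(p_j/\beta''(k_j)\bigr).
\label{Hbeta}
\end{equation}

Let $d$ belong to $D^\circ:=\{d>0,\ \mu d<1\}$. By (\ref{phip}),
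$\Phi(s)\geq\max_j\phi_{p_j}(s_j)\geq\max_js_j-c$ with $c$ independent of $s$, so
the supremum in (\ref{Psi}) is attained. The maximizer $s(d)$ is unique by strict
convexity. Its coordinates are positive, because $s_j=0$ implies $k_j=0<d(j)$.
Hence $k(s(d))=d$. Let $\Pi:=\diag(p_j)$. The Jacobian $\Pi^{-1}H$ of $k$ is
invertible, so $s(d)$ is continuously differentiable,
$\partial_j\Psi(d)=p_js_j(d)$ and, by (\ref{Hbeta}),
$$
\nabla^2\Psi(d)=\Pi H^{-1}\Pi\geq\diag\bigl(p_j\beta''(d(j))\bigr).
$$
This means that $R(d):=\Psi(d)-\mu\beta(d)$ is convex on $D^\circ$.

If $s$ is a positive constant, all the $k_j$ are equal, and their common value
$\lambda=\phi_1'(s)$ ranges over $(0,1)$. Solving for $s$ gives
$e^{-s/\alpha}=(1+\alpha)(1-\lambda)/(1+\alpha-\alpha\lambda)$, whence
$\Psi(\lambda1_\Omega)=\lambda s-\phi_1(s)=\xi(\lambda)$. The gradient of $R$ at
$\lambda1_\Omega$ is a multiple of $(p_1,\ldots,p_N)$, so it is orthogonal to
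$d-\lambda1_\Omega$ when $\lambda=\mu d$. By convexity,
$$
R(d)\geq R(\lambda1_\Omega)=\xi(\lambda)-\beta(\lambda),
$$
which is (\ref{explicit}) on $D^\circ$. For $d\in D$, take $d_0\in D^\circ$ and
$d_\eps=(1-\eps)d+\eps d_0\in D^\circ$. Then
$\Psi(d_\eps)\leq(1-\eps)\Psi(d)+\eps\Psi(d_0)$, and we can let $\eps\to0$ because
the right side of (\ref{explicit}) is continuous.

It remains to compare with the earlier costs. A nonzero $d\in D_\ell$ is not
constant, so $\mu\beta(d)>\beta(\mu d)$ by strict convexity of $\beta$. Next,
$\eta(\lambda)\geq1-\lambda$, and (\ref{beta2}) gives, for $0<\lambda<1$,
$$
\beta''(\lambda)\leq\frac{\alpha}{1+\alpha-\alpha\lambda}
<\frac{\alpha}{(1-\lambda)(1+\alpha-\alpha\lambda)}=\xi''(\lambda).
$$
Both $\beta$ and $\xi$ vanish at $0$ together with their first derivatives, so
$\xi>\beta$ on $(0,1]$. For $\alpha=1$ we have
$\beta''(\lambda)=(4+\lambda^2)^{-1/2}\leq1/2$ and
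$\xi''(\lambda)\geq1/2+3\lambda/4$, and therefore
$\xi(\lambda)-\beta(\lambda)\geq\lambda^3/8$.
\qed

\noindent
{\it Proof of Theorem 2(b).} By the Statement, $\partial_j\Phi$ is nonincreasing
in $s_\ell$ for $\ell\neq j$. Raising the coordinates from $0$ one at a time, we
get $\Phi(s)\leq\sum_j\phi_{p_j}(s_j)$. Consequently
$$
\Psi(d)\geq\sum_jb_{p_j}(p_jd(j)),
$$
and sufficiency follows from Theorem 1.

Conversely, let $C$ be admissible and take $f=-s1_{\{j\}}$ with $s\geq0$. Then
$Q_Cf(j)=-s$ and $Q_Cf(\ell)=-h_j^*(s)$ for $\ell\neq j$, where
$h_j^*(s):=\sup_{0\leq\lambda\leq1}\{\lambda s-h_j(\lambda)\}$. Lemma 2 gives
$$
p_je^{-s}+(1-p_j)e^{-h_j^*(s)}\leq(1-p_j+p_je^{s/\alpha})^{-\alpha},
$$
that is, $h_j^*\geq\phi_{p_j}$. Hence
$h_j(\lambda)=\sup_{s\geq0}\{\lambda s-h_j^*(s)\}\leq b_{p_j}(\lambda)$.
\qed

\noindent
{\it Proof of Theorem 2(c).} For $\alpha=1$ and $0<q\leq1$,
\begin{equation}
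\frac{\phi_q(s)}{q}=\frac1q\log\frac{1-q+qe^s}{1+q-qe^{-s}}
=\int_{1-e^{-s}}^{e^s-1}\frac{dz}{1+qz}.
\label{mono}
\end{equation}
For $s>0$ this is strictly decreasing in $q$, and it tends to $2\cosh s-2$ as
$q\to0$. By the Statement, applied to a two-point space, $\phi_q$ is strictly
convex, so $\phi_q(s)/s$ increases strictly from $0$ to $1$. Thus $s_p$, the
positive root of $\phi_p(s)=ps$, exists, is unique, and decreases strictly to
$1/L_*$ as $p\downarrow0$. The values
$$
13\,\phi_{1/13}(1)=13\log\frac{12+e}{14-e^{-1}}=0.996\ldots,\qquad
14\,\phi_{1/14}(1)=1.002\ldots
$$
show that $s_{1/14}<1<s_{1/13}$. This proves the last sentence of (c).

By (b), the cost $\mu\psi(d)/L$ is admissible if and only if, for
$q=p_1,\ldots,p_N$,
\begin{equation}
\frac qL\,\psi\Bigl(\frac\lambda q\Bigr)\leq b_q(\lambda),\qquad\lambda\geq0.
\label{psib}
\end{equation}
(Values $\lambda>1$ add no restriction, since $b_q=\infty$ there.) On the
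half-line, the Legendre transform of $\psi$ equals $s^2$ for $s\leq1$ and $\infty$
for $s>1$. So (\ref{psib}) is equivalent to
\begin{equation}
\frac{\phi_q(s)}{qs^2}\leq L,\qquad 0<s\leq\frac1L.
\label{ratio}
\end{equation}
By (\ref{mono}), only $q=p$ has to be considered. As $s\to0$ condition
(\ref{ratio}) becomes $L\geq1$, and at $s=1/L$ it becomes $1/L\leq s_p$. Hence
$L\geq L(p)$ is necessary.

To prove sufficiency, first let $p\leq1/13$. Up to an additive constant,
$$
\phi_p(s)=\log(1+z)+\sum_{i\geq1}\frac1i\Bigl(\frac p{1+p}\Bigr)^ie^{-is},
\qquad z:=\frac{pe^s}{1-p}.
$$
The fourth derivative of $\log(1+z)$ in $s$ is $z(1-4z+z^2)/(1+z)^4$. It is
positive for $s\leq1$, because then $z\leq e/12<1/4$. So $\phi_p''$ is convex on
$[0,1]$, and so is
$$
\frac{\phi_p(s)}{s^2}=\int_0^1(1-\tau)\,\phi_p''(\tau s)\,d\tau.
$$
For $L\geq L(p)$, inequality (\ref{ratio}) holds at both ends of
$[0,1/L]\subseteq[0,1]$ and therefore on the whole interval. In particular, it
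holds for $q=1/13$ and all $L\geq1$. By (\ref{mono}) it then holds for all
$q\geq1/13$ and $L\geq1$, which covers the case $p>1/13$.
\qed

\section{One binomial-type inequality for empirical processes}

We now apply Theorem 1, with $\alpha=1$, to the process considered in Section 2 of
\cite{Pa}. Here $(\Omega,\mu)$ may be any probability space. Let ${\cal F}$ be a
countable family of measurable functions with values in $[0,1]$, and suppose that
$\mu f^2\leq v$ for all $f\in{\cal F}$, where $0<v\leq1$. Put
$$
Z(x):=\sup_{f\in{\cal F}}\sum_{i\leq n}(\mu f-f(x_i)),\qquad\sigma^2:=nv.
$$

\begin{theorem}
If $M$ is a median of $Z$ and $t>0$, then each of the probabilities
$P(Z\geq M+t)$ and $P(Z\leq M-t)$ is at most
$$
2\exp\bigl(-n\,b_v(t/n)\bigr)
=2\inf_{\theta\geq0}e^{-\theta t}
\Bigl(\frac{1-v+ve^\theta}{1+v-ve^{-\theta}}\Bigr)^n.
$$
\end{theorem}
{\it Proof.} It suffices to show that, for $a\in\Reals$ and $\theta>0$,
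\begin{equation}
P(Z\leq a)\,P(Z\geq a+t)\leq\exp\bigl(-\theta t+n\phi_v(\theta)\bigr),
\label{two}
\end{equation}
and then to take $a=M$ and $a=M-t$.

We may assume that ${\cal F}$ and $\Omega$ are finite. Indeed, define $Z_J$ using
the first $J$ functions of ${\cal F}$, rounded down to multiples of $\eps$. These
functions generate a finite partition, from which null cells can be discarded, and
their second moments are still at most $v$. (If one cell remains, then $Z_J=0$ and
(\ref{two}) is trivial.) Since $Z_J\leq Z+n\eps$ and $\lim_JZ_J\geq Z-n\eps$, we
can apply (\ref{two}) to $Z_J$, $a+n\eps$ and $t-3n\eps$, and let first
$J\to\infty$ and then $\eps\to0$.

Next we show that
\begin{equation}
\Phi(\theta f)\leq\phi_v(\theta),\qquad f\in{\cal F}.
\label{extreme}
\end{equation}
Let $K(r):=\mu e^{(\theta f-r)_+}$ and $K_0(r):=1-v+ve^{(\theta-r)_+}$. Inserting
the tangent bound $K^{-2}\geq K_0^{-2}-2K_0^{-3}(K-K_0)$ into (\ref{Phi}), we get
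$$
e^{-\Phi(\theta f)}\geq e^{-\phi_v(\theta)}-\mu w(\theta f)+v\,w(\theta),
\qquad
w(z):=2\int_0^z\frac{e^{-r}(e^{z-r}-1)}{K_0(r)^3}\,dr.
$$
The function $K_0^{-3}$ is positive, continuous and nondecreasing, so
$K_0(r)^{-3}=\tau([0,r])$ for a positive measure $\tau$. By Fubini's theorem,
$$
w(z)=2\int e^{-c}\bigl(\cosh((z-c)_+)-1\bigr)\,d\tau(c).
$$
The power series of $\cosh$ shows that $w(z)/z^2$ is nondecreasing. Therefore
$\mu w(\theta f)\leq w(\theta)\mu f^2\leq v\,w(\theta)$, which proves
(\ref{extreme}).

The last step follows \cite{Pa}. Let $A=\{Z\leq a\}$ be nonempty, let $f$ attain
the supremum in $Z(x)$, and let $\nu(A)=1$. Since $f\geq0$, (\ref{Psi}) and
(\ref{extreme}) give
$$
\theta(Z(x)-a)\leq\theta\sum_{i\leq n}\int(f(y_i)-f(x_i))\,d\nu(y)
\leq\sum_{i\leq n}\mu(\theta fd_i)\leq\sum_{i\leq n}\Psi(d_i)+n\phi_v(\theta).
$$
Thus $m_\Psi(A,x)\geq\theta t-n\phi_v(\theta)$ whenever $Z(x)\geq a+t$, and
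(\ref{two}) follows from (\ref{main}) and Markov's inequality.
\qed

{\it Remark.} By (\ref{mono}), the exponent $n\,b_v(t/n)$ is strictly larger than
the Poisson-type exponent $\sigma^2\beta(t/\sigma^2)$ that the same argument gives
with Samson's cost. By (\ref{psib}), it is also at least
$\sigma^2\psi(t/\sigma^2)/L(v)$, where we set $L(1):=1$. Since
$\psi(z)\geq\min(z^2/4,z/2)$, Theorem 2 in \cite{Pa} holds with $L(\sigma^2/n)$ in
place of $1.12$, and in particular with $L=1$ when $\sigma^2\geq n/13$. The
optimality statements of this paper concern Theorems 1 and 2; we make no such
claim for Theorem 3. For deviations from the mean, see \cite{Bo}, \cite{KR} and
\cite{Sa07}.

\begin{thebibliography}{99}

\bibitem{Bo} Bousquet, O. (2002) A Bennett concentration inequality and its
application to suprema of empirical processes. {\it C. R. Math. Acad. Sci. Paris}
{\bf 334}, 495--500.

\bibitem{De} Dembo, A. (1997) Information inequalities and concentration of
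measure. {\it Ann. Probab.} {\bf 25}, 927--939.

\bibitem{Go} Gozlan, N. (2009) A characterization of dimension free concentration
in terms of transportation inequalities. {\it Ann. Probab.} {\bf 37}, 2480--2498.

\bibitem{GRST} Gozlan, N., Roberto, C., Samson, P.-M., Tetali, P. (2017)
Kantorovich duality for general transport costs and applications.
{\it J. Funct. Anal.} {\bf 273}, 3327--3405. Section numbers refer to
arXiv:1412.7480.

\bibitem{KR} Klein, T., Rio, E. (2005) Concentration around the mean for maxima
of empirical processes. {\it Ann. Probab.} {\bf 33}, 1060--1077.

\bibitem{Mar} Marton, K. (1996) A measure concentration inequality for
contracting Markov chains. {\it Geom. Funct. Anal.} {\bf 6}, 556--571.

\bibitem{Mau} Maurey, B. (1991) Some deviation inequalities.
{\it Geom. Funct. Anal.} {\bf 1}, 188--197.

\bibitem{Pa} Panchenko, D. (2001) A note on Talagrand's concentration inequality
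for empirical processes. Posted on arXiv in May 2004.

\bibitem{Sa03} Samson, P.-M. (2003) Concentration inequalities for convex
functions on product spaces. In {\it Stochastic Inequalities and Applications},
Progr. Probab. {\bf 56}, Birkh\"auser, 33--52.

\bibitem{Sa07} Samson, P.-M. (2007) Infimum-convolution description of
concentration properties of product probability measures, with applications.
{\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 43}, 321--338.

\bibitem{Ta95} Talagrand, M. (1995) Concentration of measure and isoperimetric
inequalities in product spaces. {\it Publ. Math. IH\'ES} {\bf 81}, 73--205.

\bibitem{Ta} Talagrand, M. (1996) New concentration inequalities in product
spaces. {\it Invent. Math.} {\bf 126}, 505--563.

\end{thebibliography}

\end{document}
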